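\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\hGTE}{\widehat{\mathrm{GTE}}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\hse}{\widehat{\mathrm{se}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Causal Estimation of Share-Induced Engagement\\ without Homogeneous Propagation:\\ Optimal Rates and A/B Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature that encourages sharing changes what other users see and pass on, so its launch effect accumulates over many rounds of resharing. Cheng, Li, Wang and Si (2026) model this flywheel by a Hawkes process. They estimate the global treatment effect consistently when, within each arm, all users reshare all contents at the same rate. We remove this homogeneity assumption and determine the optimal rate of estimation. Without homogeneity, no estimator based on their three per-user totals is consistent. Weighting each view by the assignments of its upstream senders, however, gives an exactly unbiased estimator that needs no tuning and can be computed from one-hop attribution logs. Let $c<1$ bound the branching ratio and let $\pi_*$ be the smaller arm probability. With $n$ users, the error is of order $n^{-1/2}$ if $c<\pi_*$, of order $\sqrt{\log n/n}$ if $c=\pi_*$, and of order $n^{-\log(1/c)/\log(1/(c\pi_*))}$ if $c>\pi_*$. A lower bound matches these rates up to a constant when there are at least $\log n$ contents. Throughout the range $c<\pi_*$, we obtain asymptotic normality and valid confidence intervals for A/B tests, where the earlier theory covered A/A tests only. We also estimate the effect on the reactivation rate consistently, without a Poisson approximation.
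\end{abstract}

\section{Introduction}

Online platforms rely on sharing to bring content to people whom recommendation alone would miss. A recipient who opens a shared item may forward it, and so may the next recipient. A change to the sharing interface is therefore amplified over several rounds, which Cheng, Li, Wang and Si \cite{cheng} call the \textbf{flywheel effect}. A launch decision depends on the global treatment effect (GTE), the change in engagement when the feature is given to everyone instead of no one. An A/B test does not display this quantity directly, because its cascades pass through treated, control and holdout users alike.

Cheng et al.\ estimate one resharing rate $q$ per arm and multiply the directly shared views by $1/(1-q)$. Their main theorem states that this geometric estimator is consistent under boundedness conditions and a homogeneity assumption: within an arm, the expected number of reshares per received view is the same for every user and every content. This excludes any platform on which some items spread better than others. They suggest that the assumption can be relaxed. Their theorem states no rate, their central limit theorem concerns A/A tests, and their estimator for the reactivation rate is heuristic.

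We study the same model and the same experiment with arbitrary heterogeneity, and make four contributions.

\textbf{1. Consistency without homogeneity.} We construct an exactly unbiased estimator of the GTE that is consistent under weaker conditions than the boundedness assumption of \cite{cheng} alone (Theorem~\ref{thm:upper}). It needs no knowledge of the graph, fits no parameters, and does not require logged cascade trees (Proposition~\ref{prop:link}). A new estimator is necessary: the per-user totals used in \cite{cheng} do not even determine the sign of the effect (Proposition~\ref{prop:totals}).

\textbf{2. The minimax rate.} We prove a finite-sample error bound and a matching lower bound (Theorems~\ref{thm:upper} and~\ref{thm:lower}), with constants that do not depend on the assignment probabilities. Root-$n$ estimation is possible over the whole model class exactly when the bound on the branching ratio is below the smaller arm probability. The lower bound extends to all user-level designs chosen without knowledge of who shares with whom.

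\textbf{3. Inference for A/B tests.} In the entire root-$n$ range, we prove a central limit theorem and give a standard error that yields asymptotically valid intervals for effects of any size (Theorem~\ref{thm:clt}).

\textbf{4. The reactivation rate.} We give an estimator of the effect on the reactivation rate that converges polynomially fast for every branching bound $c<1$ (Theorem~\ref{thm:ra}).

After a review of related work in Section~\ref{sec:lit}, Section~\ref{sec:model} sets out the model. Estimation and optimality are treated in Section~\ref{sec:ab}, confidence intervals in Section~\ref{sec:inf}, and reactivation in Section~\ref{sec:ra}. The paper is theoretical, and all proofs are in Appendix~\ref{sec:proofs}.

\section{Literature Review}\label{sec:lit}

Three lines of work bear on our results.

\textbf{Experiments on Sharing.} Our model, estimands and boundedness conditions are those of \cite{cheng}. Jeunen \cite{jeunen}, building on the Markovian view of interference in \cite{farias}, earlier proposed a difference of geometric sums for sharing chains. That estimator also assumes a sharing probability that depends only on the arm. Deng et al.\ \cite{deng} and Li et al.\ \cite{li} allow heterogeneous dyadic outcomes, but each outcome depends only on the assignments of its two endpoints, which excludes resharing. To our knowledge, no consistent estimator was available for the heterogeneous multi-round model.

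\textbf{Off-Policy Evaluation.} Our weights apply the Horvitz--Thompson principle \cite{ht} along a path, as per-decision importance sampling does \cite{precup}. Hu and Wager \cite{huwager} showed that exponentially growing weights and geometric forgetting combine to give polynomial minimax rates. Our exponent has the same form as the one found by Mehrabi and Wager \cite{mehrabi} for geometrically mixing Markov decision processes, with $c$ in the role of the contraction factor and $\pi_*$ in that of the overlap. Those papers concern a trajectory with a fresh action at every step. Here each user is randomized once, cascades branch and revisit users, and different cascades are dependent through their common senders.

\textbf{Network Interference and Graph Sampling.} Aronow and Samii \cite{aronow} develop inverse-probability estimators and conservative variance estimators under interference, and our standard error follows their way of bounding an unobservable covariance. Kandiros, Harshaw and S\"avje \cite{kandiros} study design-based minimax risk on a given interference graph. Our analysis views each arm as a vertex sample of an unobserved forest. This relates it to Horvitz--Thompson motif counting \cite{klusowski,bhattacharya}, except that our paths have unbounded length. Extrapolating in the treatment probability, which we use for reactivation, appears in \cite{cortez,loomba}. Truncating a Taylor series after an analytic change of variable is a classical device, used for example in \cite{barvinok}.

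\section{A Framework of Heterogeneous Sharing}\label{sec:model}

\subsection{Sharing Cascades}

There are $n$ users and $m$ contents. We describe the Hawkes model of \cite{cheng} through its cluster representation \cite{hawkes} and omit event times, which do not affect the estimands. Every view has an origin $v\in\{d,s\}$, for discovery or sharing. User $i$ makes a $\mathrm{Poisson}(w_{ik})$ number of discovery views of content $k$. A view of content $k$ by user $i$ with origin $v$ produces a $\mathrm{Poisson}(d^{v,a}_{ijk})$ number of share-induced views of that content by user $j\neq i$, where $a$ is the arm of $i$. All these counts are drawn independently. A discovery view together with its descendants is a \emph{cascade}, and the cascades form a forest.

A share-induced view $x$ descends from a discovery view through a sequence of users $i_0,i_1,\dots,i_\ell$, where $i_\ell$ is the viewer of $x$. Its \emph{depth} and its \emph{sender set} are
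\[
\ell(x)=\ell\ge1,\qquad S(x)=\{i_0,\dots,i_{\ell-1}\}.
\]
Users may repeat, so $|S(x)|\le\ell(x)$. Unless stated otherwise, sums over $x$ and $y$ run over share-induced views.

\subsection{The Global Treatment Effect}

Let $W_j^s$ count the share-induced views by user $j$. For $a\in\{T,C\}$, write $\E^a$ and $\Prob^a$ for the regime in which every user is in arm $a$. The impact of sharing and the global treatment effect are
\[
\mathrm{IS}^a=\frac1n\sum_{j=1}^n\E^a[W_j^s],\qquad \GTE=\mathrm{IS}^T-\mathrm{IS}^C .
\]
The following is Assumption~1 of \cite{cheng}, imposed on both global regimes, with its conditions regrouped. The parameters and $m$ may change with $n$, while the constants $B,\underline c>0$ and $c\in(0,1)$ stay fixed.

\begin{assumption}\label{as:1}
For $a\in\{T,C\}$:
\begin{enumerate}
\item[(a)] $\max_i\sum_k w_{ik}\le B$ and $\max_{i,k}\sum_j\max\{d^{d,a}_{ijk},d^{s,a}_{ijk}\}\le c$;
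\item[(b)] $\max_j\sum_{i,k}w_{ik}d^{d,a}_{ijk}\le B$ and $\max_j\sum_i\max_k d^{s,a}_{ijk}\le c$;
\item[(c)] $n^{-1}\sum_{i,j,k}w_{ik}d^{d,a}_{ijk}\ge\underline c$.
\end{enumerate}
\end{assumption}

Part (a) limits what a user discovers and sends, part (b) limits what a user receives, and part (c) says that some sharing takes place. The homogeneity assumption of \cite{cheng} requires in addition that $\sum_jd^{s,a}_{ijk}$ not depend on $(i,k)$. We never use it.

\section{A/B Tests and Estimators}\label{sec:ab}

\subsection{Bernoulli Experiment}

Users receive independent arms $A_i\in\{T,C,O\}$, with $\Prob(A_i=T)=\pi_T>0$ and $\Prob(A_i=C)=\pi_C>0$. The holdout arm $O$ may be empty, and its strengths are arbitrary subject to Assumption~\ref{as:1}(a). Let $n_a$ be the size of arm $a$, and put $\pi_*=\min\{\pi_T,\pi_C\}$.

Let $Y_i^d$ and $Y_i^s$ count the children of user $i$'s discovery views and share-induced views. With hats denoting averages over an arm, the estimator of \cite{cheng} is
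\[
\hGTE_{\mathrm{geo}}=\frac{\widehat Y^d_T}{1-\widehat Y^s_T/\widehat W^s_T}-\frac{\widehat Y^d_C}{1-\widehat Y^s_C/\widehat W^s_C}.
\]
Without homogeneity, neither this nor any other function of the same totals is consistent.

\begin{proposition}[Per-user totals do not suffice]\label{prop:totals}
Fix $B,c,\pi_T,\pi_C$ and $\underline c\le Bc/4$. There is $\delta>0$ such that, for all large $n$, two models satisfying Assumption~\ref{as:1} have $\GTE\ge\delta$ and $\GTE\le-\delta$ respectively, while their laws of $(A_i,Y_i^d,Y_i^s,W_i^s)_{i\le n}$ are within total variation distance $0.1$. Hence every estimator based on these data misses the sign of the GTE with probability at least $0.45$ in one of the two models.
\end{proposition}

In these models the feature leaves the amount of direct sharing unchanged. It steers shares toward, or away from, people who pass them on.

\subsection{Estimation}

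A view whose senders all belong to arm $a$ was produced by the same mechanism as under a global launch of $a$. A given set of senders $S$ falls entirely in arm $a$ with probability $\pi_a^{|S|}$. We therefore define the \emph{path-weighted estimator} by
\begin{equation}\label{eq:est}
H^a(x)=\frac{\one\{A_i=a\text{ for all }i\in S(x)\}}{\pi_a^{|S(x)|}},\qquad
\hGTE=\frac1n\sum_x\bigl\{H^T(x)-H^C(x)\bigr\}.
\end{equation}
The exponent counts distinct senders because each user is randomized only once.

Formula \eqref{eq:est} appears to need the full ancestry of every view, but less is enough. A \emph{one-hop log} is a randomly ordered list with one record per view. A record gives the viewer, the content and the origin. For a share-induced view it also gives the sender and the origin of the sender's view, which is the tag that separates $Y_i^d$ from $Y_i^s$. A \emph{linking} assigns to each share-induced record a parent record consistent with these fields, without creating a cycle.

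\begin{proposition}[One-hop logs suffice]\label{prop:link}
Under Assumption~\ref{as:1}(a), given the assignments and the one-hop log, the true parent map is uniformly distributed over all linkings. Consequently, replacing it by a uniformly drawn linking preserves the joint law of the assignments and the forest.
\end{proposition}

Linkings are the spanning forests, rooted at the discovery records, of the directed graph that joins each record to its possible parents. Wilson's algorithm \cite{wilson} samples one uniformly. Every guarantee below therefore holds for the relinked log.

\subsection{Consistency and Rate of Convergence}

For $\rho\in(0,1)$, define
\[
r_n(\rho)=\Biggl(\sum_{\ell\ge1}\frac{c^{2\ell}}{1+n(c\rho)^\ell}\Biggr)^{1/2}.
\]

\begin{theorem}[Consistency without homogeneity]\label{thm:upper}
Suppose that Assumption~\ref{as:1}(a) holds. Then $\E[\hGTE]=\GTE$. Moreover:
\begin{enumerate}
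\item[(i)] If $\pi_T,\pi_C$ are fixed and $\max_{a,j}\E^a[W_j^s]=o(n)$, then $\E|\hGTE-\GTE|\to0$.
\item[(ii)] If Assumption~\ref{as:1}(b) holds, then for all $n,m,\pi_T,\pi_C$,
\[
\E|\hGTE-\GTE|\le K_0\,r_n(\pi_*),
\]
where $K_0=4\sqrt{KB}+4\sqrt2B/(1-c)$ and $K=(1-c)^{-2}+B(1+c)(1-c)^{-3}$.
\end{enumerate}
For fixed $c$ and $\pi_*$,
\begin{equation}\label{eq:regimes}
r_n(\pi_*)\asymp
\begin{cases}
n^{-1/2},&c<\pi_*,\\
\sqrt{\log n/n},&c=\pi_*,\\
n^{-\log(1/c)/\log(1/(c\pi_*))},&c>\pi_*.
\end{cases}
\end{equation}
\end{theorem}

Part (i) reaches the conclusion of \cite[Theorem~1]{cheng} without homogeneity and without Assumption~\ref{as:1}(c). It also allows a user to receive any $o(n)$ amount of traffic, whereas Assumption~\ref{as:1}(b) forces $O(1)$.

The form of $r_n$ reflects two facts. Depth $\ell$ contributes up to order $c^\ell$ to the estimand. Yet an arm with probability $\rho$ may show only of order $n(c\rho)^\ell$ views at that depth whose senders all lie in the arm. For example, $c=1/2$ and $\pi_*=1/4$ give the rate $n^{-1/3}$. The estimator attains these rates without knowing $B$ or $c$.

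\subsection{Optimality of the Proposed Estimator}

Let $\mathcal P_{n,m}$ be the set of models with $n$ users and $m$ contents that satisfy Assumption~\ref{as:1}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\underline c\le Bc/4$. There are $\varepsilon_0>0$ and $n_0$, depending only on $B$ and $c$, with the following property. Let $n\ge n_0$, $m\ge1$ and $\rho\in(0,1/2]$, and suppose that either
\begin{enumerate}
\item[(i)] the design is Bernoulli with $\pi_*=\rho$; or
\item[(ii)] $(A_1,\dots,A_n)$ has any law that does not depend on the model, with $\min\{n_T,n_C\}\le\rho n$ almost surely.
\end{enumerate}
Then every estimator $\widetilde\tau$, even one that observes the whole time-stamped forest, satisfies
\[
\sup_{\mathcal P_{n,m}}\E|\widetilde\tau-\GTE|\ge\varepsilon_0\min\Bigl\{1,\frac m{\log n}\Bigr\}\,r_n(\rho).
\]
\end{theorem}

When $m\ge\log n$, the minimax risk of the Bernoulli experiment is thus of order $r_n(\pi_*)$, uniformly in the assignment probabilities. This includes the logarithm at $c=\pi_*$. With a single content, the two bounds still agree up to a factor of order $\log n$.

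Every assignment has $\min\{n_T,n_C\}\le n/2$. So for $c>1/2$, no model-independent user-level design restores the root-$n$ rate. The bound is a worst case, attained by arms that differ sharply. It does not exclude faster rates when the arms are close, or when the design can cluster a known sparse graph.

\section{Inference Procedure}\label{sec:inf}

The contributions of two views to \eqref{eq:est} are dependent when the views lie in one cascade or have a sender in common. Write $t(x,y)=|S(x)\cap S(y)|$ and set
\[
\kappa_a(x,y)=
\begin{cases}
1,&x,y\text{ in the same cascade},\\
1+\{t(x,y)-1\}\,\pi_a^{t(x,y)},&\text{otherwise}.
\end{cases}
\]
This kernel is nonnegative and vanishes when $t(x,y)=0$. Summing over ordered pairs, including $x=y$, we define
\begin{equation}\label{eq:se}
\hse^{\,2}=\frac1{n^2}\sum_{a\in\{T,C\}}\sum_{x,y}\kappa_a(x,y)H^a(x)H^a(y).
\end{equation}
Let $\se^2=\Var(\hGTE)$. Let $h_i^a=\E^a\#\{x:i\in S(x)\}$ be the expected number of views downstream of user $i$ in regime $a$, and let $d_{\max}$ be the largest of the strengths $d^{v,a}_{ijk}$.

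\begin{theorem}[Asymptotic normality under A/B tests]\label{thm:clt}
Suppose that Assumption~\ref{as:1} holds and that $\pi_T,\pi_C$ are fixed with $c<\pi_*$. Then $\se^2\asymp1/n$ and
\[
\frac{\hGTE-\GTE}{\se}\xrightarrow{d}\mathcal N(0,1),\qquad
n\,\hse^{\,2}=n\,\se^2+\Lambda_n+o_p(1).
\]
Here $\Lambda_n$ is deterministic and, for a constant $K_1$ depending only on $B$ and $c$,
\[
0\le\Lambda_n-\frac1n\sum_{i=1}^n(h_i^T-h_i^C)^2\le K_1d_{\max}.
\]
Hence $\hGTE\pm z_{1-\alpha/2}\,\hse$ covers the GTE with asymptotic probability at least $1-\alpha$, and exactly $1-\alpha$ if $\Lambda_n\to0$.
\end{theorem}

The sum of squares is the analogue of the unidentified term in Neyman's variance formula. The interval is asymptotically exact when the user-level effects $h_i^T-h_i^C$ vanish in mean square and each user's sharing is spread over many recipients. Algorithm~\ref{alg} collects the steps.

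\begin{algorithm}[ht]
\caption{Path-weighted estimation and inference}\label{alg}
\KwIn{One-hop log; arms $A_1,\dots,A_n$; probabilities $\pi_T,\pi_C$; level $\alpha$.}
\textbf{1. Link.} Use the true parents if they are logged; otherwise draw a uniform linking.

\textbf{2. Weight.} Traverse each cascade from its root to obtain $S(x)$, $H^T(x)$ and $H^C(x)$.

\textbf{3. Aggregate.} Evaluate \eqref{eq:est}, and evaluate \eqref{eq:se} over the pairs with a common sender.

\KwOut{$\hGTE$ and the interval $\hGTE\pm z_{1-\alpha/2}\,\hse$.}
\end{algorithm}

\paragraph{Strong propagation.}
We claim no normal limit when $c\ge\pi_*$, a range that the A/A theorem of \cite{cheng} does cover for the geometric estimator. If $B$ and $c$ are known, Theorem~\ref{thm:upper} and Markov's inequality show that $\hGTE\pm K_0r_n(\pi_*)/\alpha$ has coverage at least $1-\alpha$ for every $n$ and every $c<1$. One can also project $\hGTE_{\mathrm{geo}}$ onto this interval. With probability at least $1-\alpha$, the projection is no farther from the GTE than $\hGTE_{\mathrm{geo}}$ is, and its error is at most $2K_0r_n(\pi_*)/\alpha$. Any extra precision that the geometric estimator has under homogeneity can thus be kept.

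\section{Extension to Reactivation Rate}\label{sec:ra}

The reactivation rate and its global treatment effect are
\[
\mathrm{RA}^a=\frac1n\sum_{j=1}^n\Prob^a(W_j^s\ge1),\qquad \GTE^{\mathrm{ra}}=\mathrm{RA}^T-\mathrm{RA}^C.
\]
A user may be reached along several paths, so this metric is not a sum over views. For a set of users $U$, let
\[
f_j(U)=\one\{j\text{ has a share-induced view }x\text{ with }S(x)\subseteq U\},\qquad
\Delta_j(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f_j(U').
\]
The $\Delta_j(U)$ are the inclusion--exclusion coefficients of $\one\{W_j^s\ge1\}$. They vanish unless $U$ consists of upstream senders of $j$. We weight them by inverse probabilities and damp the large sets.

To define the damping, put
\begin{equation}\label{eq:theta}
\theta=\tfrac12\log(1/c)-\sqrt c+c,\qquad \Omega=\{z\in\mathbb C:|z|+|1-z|<e^\theta\}.
\end{equation}
We have $\theta>0$ because $\frac12\log(1/c)>1-\sqrt c>\sqrt c-c$. Let $\varphi$ be the conformal map from the unit disc onto the ellipse $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real and $z_*=\varphi^{-1}(1)\in(0,1)$. Writing $[z^r]$ for the coefficient of $z^r$, set
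\[
\lambda=\min\{1,\theta/8\},\quad \Gamma=\frac{2e^\theta}{\lambda\pi_*},\quad
J=\Bigl\lfloor\frac{\log n}{8\log\Gamma}\Bigr\rfloor,\quad
b_p=\sum_{r=0}^Jz_*^{\,r}\,[z^r]\varphi(z)^p .
\]
The estimator is $\hGTE^{\mathrm{ra}}=\widehat{\mathrm{RA}}^T-\widehat{\mathrm{RA}}^C$, where
\begin{equation}\label{eq:ra}
\widehat{\mathrm{RA}}^a=\frac1n\sum_{j=1}^n\ \sum_{U\subseteq\{i:A_i=a\},\ |U|\le J}b_{|U|}\,\pi_a^{-|U|}\Delta_j(U).
\end{equation}

\begin{theorem}[Consistency for reactivation]\label{thm:ra}
Under Assumption~\ref{as:1}(a)--(b), with $\pi_T,\pi_C$ fixed,
\[
\E\bigl|\hGTE^{\mathrm{ra}}-\GTE^{\mathrm{ra}}\bigr|=O(n^{-\beta}),\qquad
\beta=\frac18\min\Bigl\{1,\frac{\log(1/z_*)}{\log\Gamma}\Bigr\}>0.
\]
\end{theorem}

The theorem requires neither small edge strengths nor equal exposure across users. Unlike \eqref{eq:est}, this estimator uses the bound $c$, and we do not claim that $\beta$ is optimal.

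\appendix
\section{Proofs}\label{sec:proofs}

We use four standard facts.
\begin{enumerate}
\item[(F1)] Let $\Xi$ be a Poisson process with finite intensity measure $\mu$, and let $g\ge0$. The Mecke equation states that $\E\sum_{u\in\Xi}g(u,\Xi)=\int\E g(u,\Xi+\delta_u)\,\mu(du)$. Ordered pairs of distinct points have intensity $\mu\otimes\mu$. Also $\log\E\exp\{\sum_{u\in\Xi}g(u)\}=\int(e^{g}-1)\,d\mu$. See \cite{last}.
\item[(F2)] Let $G$ be a square-integrable function of independent variables, and let $G^{(i)}$ be its value after the $i$th variable is resampled. The Efron--Stein inequality states that $\Var G\le\frac12\sum_i\E(G-G^{(i)})^2$ \cite[Theorem~3.1]{blm}.
\item[(F3)] Consider at most $N$ centered variables bounded by $b$, with a dependency graph whose closed neighborhoods have size at most $D$. If their sum has variance $v>0$, its Wasserstein distance from $\mathcal N(0,v)$ is at most a universal constant times $D^2Nb^3/v+D^{3/2}N^{1/2}b^2/\sqrt v$ \cite[Theorem~3.6]{ross}.
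\item[(F4)] A sum of independent Bernoulli variables with mean $\mu$ and variance $v>0$ is within total variation distance $O(v^{-1/2})$, with a universal constant, of $\mathcal N(\mu,v)$ rounded to the nearest integer \cite[Theorem~7.1]{cgs}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:totals}]
Let $n\ge6$. Take one content and disjoint groups $G_0,G_1,G_2$, each of size $n'=\lfloor n/3\rfloor\ge n/4$. For $\eta\in(0,1/4]$ and either choice of sign, put
\[
p_T=\tfrac12\pm\eta(1-\pi_T),\qquad p_C=p_O=\tfrac12\mp\eta\pi_T .
\]
Users in $G_0$ have $w=B$. In arm $a$, they have strength $d^d=cp_a/n'$ toward each member of $G_1$ and $d^d=c(1-p_a)/n'$ toward each member of $G_2$. In every arm, users in $G_1$ have $d^s=c/n'$ toward each member of $G_2$. All other parameters are zero. Assumption~\ref{as:1} holds, and $\mathrm{IS}^a=(n'/n)Bc(1+cp_a)$. Hence $\GTE=\pm(n'/n)Bc^2\eta$, and we may take $\delta=Bc^2\eta/4$.

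The total outgoing strength of a user in $G_0$ is $c$ in every arm. So the $Y_i^d$, $i\in G_0$, are i.i.d., independent of the arms, and have the same law for both signs. Their mean is $Bc$ and their second moment is at most $B^2+2B$. Put
\[
N=\sum_iY_i^d,\qquad D=\sum_i(\one\{A_i=T\}-\pi_T)Y_i^d,
\]
and let $X$ be the number of depth-one views in $G_1$. Given $(A_i,Y_i^d)_{i\le n}$ and $X$, the depth-one views are allocated uniformly within $G_1$ and $G_2$. The remaining totals then have the same law for both signs, so it suffices to compare the conditional laws of $X$.

Given $(A_i,Y_i^d)_{i\le n}$, the variable $X$ is a sum of independent Bernoulli variables with mean $N/2\pm\eta D$. Its variance $v\ge3N/16$ does not depend on the sign. Two normal laws with these means and variance $v$ are within total variation distance $\eta|D|/\sqrt v$. By (F4), the two conditional laws of $X$ are within $\{\eta|D|+O(1)\}/\sqrt v$. Finally, $\Prob(N\ge n'Bc/2)\to1$ and $\E|D|\le\sqrt{n'(B^2+2B)}$. The unconditional distance is therefore at most $K'\eta+o(1)$, with $K'$ depending only on $B$ and $c$. Choose $\eta$ so that $K'\eta<0.1$. The two probabilities of missing the sign then sum to at least $0.9$ for large $n$.
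\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Condition on the arms. The forest is almost surely finite. Give each view an independent uniform mark in $[0,1]$, and order the log by the marks. The marked discovery views form a Poisson process, and so do the marked children of each view. The density of a finite Poisson configuration is the product of the intensities at its points times the exponential of minus the total intensity. Multiplying over generations, the density of the marked forest is the product of:
\begin{itemize}
\item $\exp(-\sum_{i,k}w_{ik})$, and $w_{ik}$ for each discovery view of $k$ by $i$;
\item $\exp(-\sum_jd^{v,A_i}_{ijk})$ for each view of $k$ by $i$ with origin $v$;
\item $d^{v,A_i}_{ijk}$ for each view of $k$ by $j$ whose sender is $i$ and whose parent has origin $v$.
\end{itemize}
Each factor is determined by the records. Thus all linkings of a given log have the same density.
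\end{proof}

\paragraph{A coupling.}
Call a view \emph{$a$-pure} if it is a discovery view by a user in arm $a$, or a share-induced view whose senders are all in arm $a$. Given the arms, the $a$-pure views form a branching process started from the discoveries of arm-$a$ users. In this process a view by an arm-$a$ user reproduces with the arm-$a$ strengths, and any other view has no children. The $T$-pure and $C$-pure processes are conditionally independent, since they descend from different discoveries.

Now let $F^T$ and $F^C$ be forests generated under global treatment and global control, independently of each other and of the arms. The $T$-pure views of $F^T$ and the $C$-pure views of $F^C$ fit exactly the description above. The statistics \eqref{eq:est}, \eqref{eq:se} and \eqref{eq:ra} depend only on the arms and the pure views. In proving Theorems~\ref{thm:upper}, \ref{thm:clt} and~\ref{thm:ra}, we therefore compute their arm-$a$ parts on $F^a$. With $F=(F^T,F^C)$,
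\begin{equation}\label{eq:moments}
\begin{gathered}
\E[H^a(x)\mid F]=1,\qquad \E[H^a(x)H^a(y)\mid F]=\pi_a^{-t(x,y)},\\
\E[H^T(x)H^C(y)\mid F]=\one\{t(x,y)=0\}.
\end{gathered}
\end{equation}
Write $x\sim y$ if $t(x,y)\ge1$. Two share-induced views in the same cascade always satisfy $x\sim y$, because both sender sets contain the user at the root.

\paragraph{Routes.}
A \emph{route} of length $|\gamma|=\ell\ge0$ is a tuple $\gamma=(k;i_0,\dots,i_\ell)$, with $S(\gamma)=\{i_0,\dots,i_{\ell-1}\}$. The expected number of views in $F^a$ that follow $\gamma$ is
\[
\nu^a(\gamma)=w_{i_0k}\,d^{d,a}_{i_0i_1k}\prod_{p=1}^{\ell-1}d^{s,a}_{i_pi_{p+1}k},
\]
with $\nu^a(\gamma)=w_{i_0k}$ when $\ell=0$. Let $u^a_\ell(j)$ be the total $\nu^a$-mass of the routes of length $\ell$ that end at $j$. By Assumption~\ref{as:1}(a), summing over one further step multiplies the mass by at most $c$. Hence
\begin{equation}\label{eq:mass}
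\sum_{|\gamma|=\ell}\nu^a(\gamma)\le nBc^\ell .
\end{equation}
If Assumption~\ref{as:1}(b) also holds, then $u^a_0(j)\le B$, $u^a_1(j)\le B$, and $u^a_{\ell+1}(j)\le\sum_iu^a_\ell(i)\max_kd^{s,a}_{ijk}$ for $\ell\ge1$. By induction,
\begin{equation}\label{eq:u}
u^a_\ell(j)\le Bc^{\ell-1}\qquad(\ell\ge0).
\end{equation}

The cascades of $F^a$ form a Poisson process. Applying the Mecke equation at the root and then at each birth along $\gamma$ gives, for $g\ge0$,
\begin{equation}\label{eq:spine}
\E\sum_{x\in F^a\text{ following }\gamma}g(x,F^a)=\nu^a(\gamma)\,\E\,g(x_\gamma,F^a\cup\mathcal C_\gamma).
\end{equation}
Here $\mathcal C_\gamma$ is an additional independent cascade. It contains a chain of $\ell+1$ views along $\gamma$ ending at $x_\gamma$, and each view of the chain also has its own ordinary, independent progeny. For $\ell=0$ the sum in \eqref{eq:spine} is over discovery views.

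\begin{lemma}[Overlapping paths]\label{lem:overlap}
Suppose that Assumption~\ref{as:1}(a) holds, and fix $a\in\{T,C\}$. For $1\le\ell\le\ell'$, let $\Pi^a_{\ell\ell'}$ be the expected number of ordered pairs $x\sim y$ in $F^a$ with depths $\ell$ and $\ell'$. Then
\begin{equation}\label{eq:pairs}
\Pi^a_{\ell\ell'}\le nBc^\ell\Bigl\{\frac{c^{\ell'-\ell}}{1-c}+\ell\max_i\sum_{p<\ell'}u^a_p(i)\,c^{\ell'-p}\Bigr\}.
\end{equation}
For any set of depths $\mathcal D\subseteq\{1,2,\dots\}$, the sum $X^a_{\mathcal D}=\sum_{x\in F^a:\,\ell(x)\in\mathcal D}H^a(x)$ satisfies
\begin{equation}\label{eq:var0}
\Var X^a_{\mathcal D}\le2\sum_{\ell,\ell'\in\mathcal D,\ \ell\le\ell'}\pi_a^{-\ell}\,\Pi^a_{\ell\ell'}.
\end{equation}
If Assumption~\ref{as:1}(b) also holds, then $\Pi^a_{\ell\ell'}\le nBc^\ell\omega_{\ell\ell'}$, where $\omega_{\ell\ell'}=c^{\ell'-\ell}/(1-c)+B\ell\ell'c^{\ell'-1}$ satisfies $\sum_{\ell'\ge\ell}\omega_{\ell\ell'}\le K$. In that case
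\begin{equation}\label{eq:var}
\Var X^a_{\mathcal D}\le2KBn\sum_{\ell\in\mathcal D}(c/\pi_a)^\ell .
\end{equation}
\end{lemma}

\begin{proof}
Fix a route $\gamma$ of length $\ell$ and count the partners of $x_\gamma$ at depth $\ell'$ in \eqref{eq:spine}. Inside $\mathcal C_\gamma$, the ordinary progeny of the chain view at depth $p<\ell'$ contributes at most $c^{\ell'-p}$ in expectation. The chain itself contributes one view if $\ell'=\ell$, and none otherwise. The total is at most $\sum_{p=0}^\ell c^{\ell'-p}\le c^{\ell'-\ell}/(1-c)$.

A partner outside $\mathcal C_\gamma$ has some $i\in S(\gamma)$ at some position $p<\ell'$ of its route. For given $i$ and $p$, such routes have mass at most $u^a_p(i)c^{\ell'-p}$. Since $|S(\gamma)|\le\ell$, summing over $\gamma$ with \eqref{eq:mass} proves \eqref{eq:pairs}.

By \eqref{eq:moments}, with all depths restricted to $\mathcal D$,
\[
\E(X^a_{\mathcal D})^2=\E\sum_{x\sim y}\pi_a^{-t(x,y)}+\E\,\#\{(x,y):x\not\sim y\}.
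\]
Pairs with $x\not\sim y$ lie in distinct cascades, so (F1) bounds the last term by $(\E X^a_{\mathcal D})^2$. Since $t(x,y)\le\min\{\ell(x),\ell(y)\}$, this gives \eqref{eq:var0}.

Under Assumption~\ref{as:1}(b), inequality \eqref{eq:u} bounds the maximum in \eqref{eq:pairs} by $B\ell'c^{\ell'-1}$. Finally, $\sum_{\ell'\ge\ell}\ell\ell'c^{\ell'-1}\le\sum_{r\ge1}r^2c^{r-1}=(1+c)/(1-c)^3$, which gives the constant $K$ and \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We split the estimator at a depth $L$ that enters only the analysis. The shallow part is controlled by its variance and the deep part by its mean.

Unbiasedness follows from \eqref{eq:moments}, with integrability from \eqref{eq:mass}. The deep part $X^a_{\{\ell>L\}}$ is nonnegative, so its mean absolute deviation is at most twice its mean. Thus, for every $L\ge0$,
\begin{equation}\label{eq:split}
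\E|\hGTE-\GTE|\le\sum_{a\in\{T,C\}}\frac1n\bigl(\Var X^a_{\{\ell\le L\}}\bigr)^{1/2}+\frac{4Bc^{L+1}}{1-c}.
\end{equation}

For (i), we have $\max_i\sum_pu^a_p(i)\le B+\max_i\E^a[W_i^s]=o(n)$. By \eqref{eq:pairs} and \eqref{eq:var0}, the variances in \eqref{eq:split} are $o(n^2)$ for fixed $L$. Let $n\to\infty$ and then $L\to\infty$.

For (ii), write $r=r_n(\pi_*)$ and $N_\ell=n(c\pi_*)^\ell$. Let $L\ge0$ be the largest integer with $N_L\ge1$. For $\ell\le L$,
\[
\frac1n\Bigl(\frac c{\pi_*}\Bigr)^\ell=\frac{c^{2\ell}}{N_\ell}\le\frac{2c^{2\ell}}{1+N_\ell}.
\]
By \eqref{eq:var}, each of the two variance terms in \eqref{eq:split} is at most $2\sqrt{KB}\,r$. Since $N_{L+1}<1$, we also have $c^{2(L+1)}\le2r^2$. These bounds give (ii).

The same split shows that
\[
r^2\asymp\frac1n\sum_{\ell=1}^L(c/\pi_*)^\ell+c^{2L},\qquad
L=\frac{\log n}{\log(1/(c\pi_*))}+O(1),\qquad \frac1n(c/\pi_*)^L\asymp c^{2L}.
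\]
Evaluating the geometric sum in the three cases yields \eqref{eq:regimes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Contents travel along chains that only one arm can extend, and we perturb the strength at every depth by an amount that the experiment cannot reliably detect.

\emph{The arm.} In case (i), choose $a\in\{T,C\}$ with $\pi_a=\rho$ and let $E$ be the whole sample space. In case (ii), choose $a\in\{T,C\}$ so that $E=\{n_a\le\rho n\}$ has probability at least $1/2$. In both cases, given $E$, a uniformly random sequence of $\ell$ distinct users lies in arm $a$ with probability at most $\rho^\ell$.

\emph{The models.} Let $L=\lceil\log n/\log(1/c)\rceil$, and take $n_0\ge3$ such that $L+1\le n/4$ for all $n\ge n_0$. Form $\lfloor n/(2L+2)\rfloor$ blocks of $L+1$ users. They contain between $n/4$ and $n/2$ users in total. Place the other users on a directed cycle. Each of them has $w=B$ for content $1$ and, in all arms, strength $d^d=c$ toward its successor. These users ensure Assumption~\ref{as:1}(c).

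Arrange each block as a directed cycle, with positions taken modulo $L+1$. For $k\le m'=\min\{m,L+1\}$, the user at position $k$ has $w=B$ for content $k$. For $1\le\ell\le L$, the user at position $k+\ell-1$, when in arm $a$, passes content $k$ to position $k+\ell$ with strength $q_\ell\in[0,c]$. This is a $d^d$ strength if $\ell=1$ and a $d^s$ strength otherwise. All remaining parameters are zero, and the laws of the event times are fixed.

Every user discovers at most one content and has one successor and one predecessor, so Assumption~\ref{as:1}(a)--(b) holds. The number $n'$ of block users who discover a content satisfies
\begin{equation}\label{eq:seeds}
\frac{nm'}{4(L+1)}\le n'\le n.
\end{equation}
The blocks contribute $(n'/n)B\sum_{\ell\le L}q_1\cdots q_\ell$ to $\mathrm{IS}^a$ and nothing to the other arm.

\emph{The perturbation.} Put $N_\ell=n(c\rho)^\ell$, $\eta=\min\{1,(2B)^{-1/2}\}$, and
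\[
R^2=\sum_{\ell=1}^L\frac{c^{2\ell}}{1+N_\ell},\qquad \epsilon_\ell=\frac{\eta\,c^\ell}{R(1+N_\ell)}.
\]
Then $0\le\epsilon_\ell\le1$, $\sum_{\ell\le L}c^\ell\epsilon_\ell=\eta R$, and $\sum_{\ell\le L}N_\ell\epsilon_\ell^2\le\eta^2$. Since $N_L\le1$, we have $c^{2L}\le2R^2$, and so
\begin{equation}\label{eq:R}
r_n(\rho)^2\le R^2+\frac{c^{2L+2}}{1-c^2}\le\frac{2R^2}{1-c^2}.
\end{equation}
Model $0$ has $q_\ell=c$ and model $1$ has $q_\ell=c(1-\epsilon_\ell)$. Their effects $\tau_0,\tau_1$ satisfy
\begin{equation}\label{eq:gap}
|\tau_0-\tau_1|=\frac{n'B}n\sum_{\ell\le L}c^\ell\Bigl\{1-\prod_{p\le\ell}(1-\epsilon_p)\Bigr\}\ge\frac{n'B}{n}\,\eta R.
\end{equation}

\emph{The divergence.} Relabel the users in both models by a uniform permutation that is independent of the arms. This leaves $\tau_0$ and $\tau_1$ unchanged. Let $Q_0,Q_1$ be the joint laws of the permutation, the arms and the forest, conditional on $E$. They differ only in the offspring counts of block views made by arm-$a$ users. Each such view at depth $\ell-1$, for $1\le\ell\le L$, contributes
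\[
\mathrm{KL}\bigl(\mathrm{Poisson}(c(1-\epsilon_\ell))\,\|\,\mathrm{Poisson}(c)\bigr)\le c\epsilon_\ell^2 .
\]
Such a view requires the first $\ell$ users of its chain to be in arm $a$. The expected number of these views under $Q_1$ is thus at most $n'Bc^{\ell-1}\rho^\ell$. By the chain rule,
\[
\mathrm{KL}(Q_1\|Q_0)\le B\sum_{\ell\le L}N_\ell\epsilon_\ell^2\le\tfrac12 .
\]
Pinsker's inequality bounds the total variation distance by $1/2$. Integrating the inequality $|\widetilde\tau-\tau_0|+|\widetilde\tau-\tau_1|\ge|\tau_0-\tau_1|$ against $\min\{Q_0,Q_1\}$ gives
\[
\sup_{\mathcal P_{n,m}}\E|\widetilde\tau-\GTE|
\ge\frac{\Prob(E)}2\bigl(\E_{Q_0}|\widetilde\tau-\tau_0|+\E_{Q_1}|\widetilde\tau-\tau_1|\bigr)
\ge\frac{|\tau_0-\tau_1|}8 .
\]
The theorem follows from \eqref{eq:seeds}--\eqref{eq:gap} and $L+1=O(\log n)$.
\end{proof}

The last two proofs need a bound on how much of the forest one user can affect. Let $M_j$ be the total number of views, roots included, in those cascades of $F^T$ and $F^C$ in which user $j$ appears. Put $M=\max_jM_j$. There are at most $nM$ views in all. Each view has at most $M$ senders, and each user lies in at most $M$ sender sets. So each $x$ has at most $M^2$ partners $y\sim x$ in the two forests together.

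Let $\zeta_i$ consist of $A_i$ and the cascades of both forests rooted at user $i$. The $\zeta_i$ are independent. We write $M^{(i)}$ for the value of $M$ after resampling $\zeta_i$.

\begin{lemma}[Locality]\label{lem:local}
Suppose that Assumption~\ref{as:1}(a)--(b) holds, and let $\theta$ be as in \eqref{eq:theta}.
\begin{enumerate}
\item[(i)] $\E e^{\theta M_j}\le K_2$ for a constant $K_2$ depending only on $B$ and $c$. Hence $\E e^{\theta M}\le nK_2$, and $\E M^p=O(\log^pn)$ for fixed $p>0$.
\item[(ii)] Let $G=\sum_{x\sim y}g(x,y)$, summed over both forests. Suppose that $g$ is bounded uniformly in $n$ and is determined by the cascades of $x$ and $y$, the forests they belong to, and the arms of the users in those cascades. Then $\Var G=O(n\log^6n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z$ count a given view and its descendants. We claim that $\E e^{\theta Z}\le c^{-1/2}$. If only the view itself is counted, this holds because $e^\theta\le c^{-1/2}$. Suppose it holds for every type of view when $r$ generations of descendants are counted. The number of children is Poisson with mean at most $c$, so with $r+1$ generations the moment is at most
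\[
\exp\{\theta+c(c^{-1/2}-1)\}=c^{-1/2}.
\]
Monotone convergence proves the claim.

The size of $\mathcal C_\gamma$ is a sum of $|\gamma|+1$ independent counts of this kind. Apply the exponential formula in (F1), count each cascade once for every view by $j$ that it contains, and use \eqref{eq:spine} and \eqref{eq:u}. This gives
\[
\log\E e^{\theta M_j}\le\sum_{a}\sum_{\ell\ge0}u^a_\ell(j)\,c^{-(\ell+1)/2}\le\frac{2Bc^{-3/2}}{1-\sqrt c}.
\]
The moment bounds follow by integrating $\Prob(M>r)\le\min\{1,nK_2e^{-\theta r}\}$.

(ii) Resampling $\zeta_i$ leaves unchanged every term whose two cascades avoid user $i$. There are at most $2M^3$ other terms before resampling and at most $2(M^{(i)})^3$ after. The claim follows from (F2) and part (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
After bounding the variance, we prove normality for the estimator cut off at a fixed depth, treating the randomness of the arms and of the forests separately. We then remove the cutoff. The last two steps compute the mean of $\hse^{\,2}$ and show that it concentrates.

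\emph{Order of the variance.} Since $c<\pi_*$, inequality \eqref{eq:var} gives $n\,\se^2=O(1)$. Let $|F^a|$ be the number of share-induced views in $F^a$, so that $\E[\hGTE\mid F]=(|F^T|-|F^C|)/n$. The variable $|F^T|$ is compound Poisson with nonnegative integer jumps, so its variance is at least its mean. By independence of the forests and Assumption~\ref{as:1}(c),
\[
n\,\se^2\ge n^{-1}\Var|F^T|\ge\underline c .
\]

\emph{Normality at fixed depth.} Let $D=\sqrt n(\hGTE-\GTE)$. Let $D_L$ be the corresponding centered quantity with only the depths $\ell\le L$ kept. Decompose $D_L=D'+D''$, where $D''=\E[D_L\mid F]$. Then
\[
D'=\sum_{x:\,\ell(x)\le L}\xi_x,\qquad
\xi_x=\begin{cases}\{H^T(x)-1\}/\sqrt n,&x\in F^T,\\ -\{H^C(x)-1\}/\sqrt n,&x\in F^C.\end{cases}
\]
Given $F$, the $\xi_x$ are centered and bounded by $\pi_*^{-L}n^{-1/2}$, and $\sim$ is a dependency graph for them. Put $v=\Var(D'\mid F)$. If $v\ge n^{-1/4}$, then (F3), with at most $nM$ terms and neighborhoods of size at most $M^2$, bounds the conditional Wasserstein distance between $D'$ and $\mathcal N(0,v)$ by $O(M^5n^{-1/4})$. Otherwise that distance is at most $2\sqrt v\le2n^{-1/8}$. By Lemma~\ref{lem:local}(i), its expectation tends to zero.

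Lemma~\ref{lem:local}(ii) applies to $nv=\sum_{x\sim y}n\Cov(\xi_x,\xi_y\mid F)$, so $v-\E v\to0$ in $L^2$. For each real $u$, it follows that
\[
\E[e^{\mathrm iuD'}\mid F]-e^{-u^2\E v/2}\to0\quad\text{in }L^1 .
\]
Next, $\sqrt nD''$ is the centered sum over $i$ of the signed number of views of depth $1,\dots,L$ in cascades rooted at $i$. These counts are independent and bounded in absolute value by $M_i$, so their third moments are uniformly bounded. Lyapunov's estimate gives $\E e^{\mathrm iuD''}-e^{-u^2\Var(D'')/2}\to0$. Since $D''$ is a function of $F$ and $\Var D_L=\E v+\Var D''$, we obtain
\[
\E e^{\mathrm iuD_L}-e^{-u^2\Var(D_L)/2}\to0 .
\]

\emph{Removing the cutoff.} By \eqref{eq:var},
\[
\E(D-D_L)^2\le8KB\sum_{\ell>L}(c/\pi_*)^\ell,
\]
which tends to zero as $L\to\infty$, uniformly in $n$. Hence $\E e^{\mathrm iuD}-e^{-u^2n\,\se^2/2}\to0$ for every $u$. Every subsequence has a further subsequence along which $n\,\se^2$ converges to a positive limit. Along it, $D/(\sqrt n\,\se)$ converges in law to $\mathcal N(0,1)$. This proves the normal limit.

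\emph{Mean of the variance estimator.} Let $\Sigma_a=\E\sum\pi_a^{-t(x,y)}$, summed over ordered pairs in the same cascade of $F^a$. It is finite by Lemma~\ref{lem:overlap}. Below, $\gamma$ and $\gamma'$ range over routes of positive length, and $t=|S(\gamma)\cap S(\gamma')|$. By \eqref{eq:moments} and (F1),
\begin{align*}
n^2\se^2&=\sum_a\Bigl\{\Sigma_a+\sum_{\gamma,\gamma'}\nu^a(\gamma)\nu^a(\gamma')(\pi_a^{-t}-1)\Bigr\}
+2\sum_{\gamma,\gamma'}\nu^T(\gamma)\nu^C(\gamma')\one\{t\ge1\},\\
n^2\,\E\,\hse^{\,2}&=\sum_a\Bigl\{\Sigma_a+\sum_{\gamma,\gamma'}\nu^a(\gamma)\nu^a(\gamma')(\pi_a^{-t}-1+t)\Bigr\}.
\end{align*}
Counting common senders one at a time gives $\sum_{\gamma,\gamma'}\nu^a(\gamma)\nu^{a'}(\gamma')\,t=\sum_ih_i^ah_i^{a'}$. Therefore
\[
\Lambda_n:=n\,\E\,\hse^{\,2}-n\,\se^2
=\frac1n\sum_i(h_i^T-h_i^C)^2+\frac2n\sum_{\gamma,\gamma'}\nu^T(\gamma)\nu^C(\gamma')(t-1)_+ .
\]
The last term is nonnegative. To bound it, fix $\gamma$ of length $\ell$ and consider routes $\gamma'$ of length $\ell'$. The number $(t-1)_+$ is at most the number of pairs of positions $p<p'<\ell'$ at which $\gamma'$ visits $S(\gamma)$. By \eqref{eq:u}, the routes that do so at a given pair of positions have $\nu^C$-mass at most
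\[
\ell Bc^{p-1}\cdot c^{p'-p-1}\cdot\ell d_{\max}\cdot c^{\ell'-p'}=B\ell^2c^{\ell'-2}d_{\max}.
\]
With \eqref{eq:mass}, the last term is at most $K_1d_{\max}$, where $K_1=B^2\sum_{\ell,\ell'\ge1}(\ell\ell')^2c^{\ell+\ell'-2}$.

\emph{Concentration of the variance estimator.} We have $0\le\kappa_a\le(1-\pi_a)^{-1}$, because $(t-1)\pi_a^t\le\pi_a+\dots+\pi_a^{t-1}$ for $t\ge2$. By Lemma~\ref{lem:local}(ii), the part of $n\,\hse^{\,2}$ in which both depths are at most $L$ has variance tending to zero. The remainder is nonnegative, and by Lemma~\ref{lem:overlap} its mean is at most
\[
\sum_a\frac{2B}{1-\pi_a}\sum_{\ell\le\ell',\ \ell'>L}(c/\pi_a)^\ell\,\omega_{\ell\ell'} .
\]
This is the tail of a convergent series that does not involve $n$. Hence $n\,\hse^{\,2}-n\,\E\,\hse^{\,2}\to0$ in $L^1$. The coverage statements follow from $\Lambda_n\ge0$, the bound $n\,\se^2\ge\underline c$, and the normal limit.
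\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ra}]
We write $\mathrm{RA}^a$ as the value at $1$ of a bounded analytic function on $\Omega$. The mean of the estimator is a partial sum of a geometrically convergent series for this value, and its variance is controlled by locality.

Fix $a$, and define $f_j$ and $\Delta_j$ from $F^a$. By the coupling, this does not change the law of \eqref{eq:ra}. Let $R_j$ be the union of $S(x)$ over the share-induced views $x$ by $j$ in $F^a$. Then $|R_j|\le M_j$. Since $f_j(U)=f_j(U\cap R_j)$, we have $\Delta_j(U)=0$ unless $U\subseteq R_j$.

\emph{Bias.} Expanding the definition of $\Delta_j$ gives
\[
P_j(z):=\sum_U\Delta_j(U)z^{|U|}=\sum_{U\subseteq R_j}f_j(U)\,z^{|U|}(1-z)^{|R_j|-|U|}.
\]
Thus $P_j(1)$ is the indicator that $j$ has a share-induced view in $F^a$. On $\Omega$ we have $|P_j(z)|\le(|z|+|1-z|)^{|R_j|}\le e^{\theta M_j}$. By Lemma~\ref{lem:local}(i), the function $\Psi=n^{-1}\sum_j\E P_j$ is analytic on $\Omega$, with $|\Psi|\le K_2$ and $\Psi(1)=\mathrm{RA}^a$. Cauchy's formula allows its Taylor coefficients to be computed under the expectation. Averaging over the arms, and using $\varphi(0)=0$,
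\[
\E\,\widehat{\mathrm{RA}}^a=\sum_{p=0}^Jb_p\,[z^p]\Psi(z)=\sum_{r=0}^Jz_*^{\,r}\,[z^r]\Psi(\varphi(z)).
\]
The function $\Psi\circ\varphi$ is bounded by $K_2$ on the unit disc, and so are its Taylor coefficients. Its value at $z_*$ is $\mathrm{RA}^a$. Hence
\[
\bigl|\E\,\widehat{\mathrm{RA}}^a-\mathrm{RA}^a\bigr|\le\frac{K_2z_*^{J+1}}{1-z_*}=O\bigl(n^{-\log(1/z_*)/(8\log\Gamma)}\bigr).
\]

\emph{Variance.} Since $|\varphi|\le e^\theta$, Cauchy's estimate gives $|b_p|\le e^{\theta p}/(1-z_*)$. Also $|\Delta_j(U)|\le2^{|U|}$ and $\Gamma>1$. The inner sum for user $j$ in \eqref{eq:ra} is therefore at most, in absolute value,
\[
\frac1{1-z_*}\sum_{p\le J}\binom{M_j}p(\lambda\Gamma)^p
\le\frac{\Gamma^J(1+\lambda)^{M_j}}{1-z_*}\le\frac{\Gamma^Je^{\theta M/8}}{1-z_*}.
\]
Resampling $\zeta_i$ can change this inner sum only if $i$ and $j$ appear in a common cascade before or after resampling. With $\overline M=\max\{M,M^{(i)}\}$, there are at most $2\overline M$ such users $j$. So the squared change in $n\,\widehat{\mathrm{RA}}^a$ is
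\[
O\bigl(\Gamma^{2J}\,\overline M^{\,2}e^{\theta\overline M/4}\bigr)=O\bigl(\Gamma^{2J}e^{\theta\overline M/2}\bigr).
\]
By Jensen's inequality and Lemma~\ref{lem:local}(i), $\E e^{\theta\overline M/2}\le(2nK_2)^{1/2}$. Since $\Gamma^{2J}\le n^{1/4}$, fact (F2) gives $\Var\widehat{\mathrm{RA}}^a=O(n^{-1/4})$. Adding the bias and the standard deviation for the two arms completes the proof.
\end{proof}

\end{document}
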